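# Robust k-DNF Learning via Row and Column Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no k-DNF concept fits a training set, inductive belief merging selects the concepts nearest to the examples. The representation theorem of Koriche and Quinqueton describes these concepts as a union of intervals, one for each cover of minimum weight. We give a short proof that uses no induction, no argument by contradiction and no external result. It arranges concepts and covers in one table, whose row minima are the distances of the concepts and whose column minima are the weights of the covers. The two sides of the theorem then describe the least entries of this table. We also prove the logarithmic guarantee for the associated greedy algorithm, in a slightly sharper form.

## 1 Introduction

Concept learning asks for a formula that separates positive examples from negative ones. In Mitchell's account [1], the solutions form a *version space*, which can be described by its most specific and most general members. This description is lost when the data are noisy or the language is too weak, since the version space may then be empty.

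Koriche and Quinqueton [2] restore it for k-DNF formulas by *inductive belief merging*. Each example charges a concept the number of terms that must be changed to classify that example correctly, and the learner keeps the concepts of least total charge. Their representation theorem says that these are exactly the concepts lying between the specific and the general boundary of some minimum-weight cover of the positive examples. The proof in [2] is the only one we know of. It first expresses distances through covers, by induction on the positive examples. It then splits the distance into three sums, and obtains the two implications separately, by contradiction and a case analysis.

The same kind of objective appears in later work on interpretable rules. Su, Wei, Varshney and Malioutov [3] study a related Hamming distance, which they rewrite as a minimum over auxiliary variables in order to optimize by alternation. Dash, Günlük and Wei [4] minimize the *Hamming loss*, which is formula (1) below, under a bound on the size of the rule set.

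Related ideas occur in submodular optimization. By Edmonds' greedy construction [5], an ordering of the ground set gives a linear lower bound on a submodular function, and this bound is tight on any set that is listed first. Narasimhan and Bilmes [6] and Iyer and Bilmes [7] use such bounds to minimize differences of submodular functions. Exchanging two minimizations is also the mechanism of Toland's duality for differences of convex functions [8]; see [9] for the link between the two subjects.

In this paper, we borrow these two ideas, listing a set first and minimizing in either order, and apply them directly to concepts and covers. None of the surrounding theory is needed. The first idea replaces the induction of [2] by one explicit cover. The second replaces the remaining argument and gives both implications at once.

Section 2 recalls the framework and computes the distance from its definition. Section 3 proves the representation theorem. Section 4 treats the other theorem of [2], the guarantee for the greedy algorithm, by the classical method of Chvátal [10] and Wolsey [11].

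## 2 The Merging Framework

This section fixes the notation. The notions are those of [2].

### 2.1 Preliminaries

Fix a finite nonempty set of boolean variables and an integer $k\ge 1$. A *$k$-term* is a conjunction of at most $k$ literals, and $T$ denotes the finite set of all $k$-terms. A *concept* is a subset $\varphi\subseteq T$, possibly empty, read as the disjunction of its members.

An *example* is a truth assignment labelled positive or negative. It *satisfies* a term when its assignment does. Every example satisfies some term, for instance a suitable literal. A concept classifies a positive example correctly if the example satisfies one of its terms, and a negative example correctly if the example satisfies none. Throughout, $E$ is a finite training set, with positive part $E_p$ and negative part $E_n$.

### 2.2 Distance to the Training Set

The distance between two concepts is the size of their symmetric difference. The distance $d(\varphi,e)$ to an example $e$ is the least distance from $\varphi$ to a concept that classifies $e$ correctly. Put $d(\varphi)=\sum_{e\in E}d(\varphi,e)$. The *inductive merging* $\triangle_k(E)$ is the set of concepts that minimize $d$.

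Let $a(t)$ be the number of negative examples satisfying the term $t$, and let $u(\varphi)$ be the number of positive examples satisfying no term of $\varphi$. To correct $\varphi$ on a negative example, it is necessary and sufficient to delete all the terms that the example satisfies. To correct it on a misclassified positive example, it is necessary and sufficient to add one term that the example satisfies. Summing over $E$ gives

$$d(\varphi)=\sum_{t\in\varphi}a(t)+u(\varphi). \tag{1}$$

*Example 1.* We use the training set of [2], with $k=1$ and variables $v_1,v_2$. The positive assignments are $11$, $10$, $00$, and the negative ones are $10$, $01$. Each literal $t$ has $a(t)=1$. By (1), the empty concept has distance 3, while $\{v_1\}$, $\{\neg v_2\}$ and $\{v_1,\neg v_2\}$ have distance 2. This is optimal, since no literal is satisfied by all three positive examples.

## 3 The Representation Theorem

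We now turn to the description of $\triangle_k(E)$ by covers. A *cover* is a list $\pi$ of distinct terms such that each positive example satisfies at least one of them. Any ordering of $T$ is a cover. For $e\in E_p$, let $\pi(e)$ be the first term of the list that $e$ satisfies, and for $t\in T$ put

$$b_\pi(t)=|\{e\in E_p:\pi(e)=t\}|.$$

In the notation of [2], $a(t)$ is $w(t,E_n)$ and $b_\pi(t)$ is $w(t,\pi,E_p)$. The *weight* of a cover is

$$w(\pi)=\sum_{t\in T}\min\bigl(a(t),b_\pi(t)\bigr).$$

The least weight is denoted by $w^*$, and a cover of weight $w^*$ is called *minimal*. The *maximally specific* and *maximally general* concepts of $\pi$ are

$$S_\pi=\{t\in T:a(t)<b_\pi(t)\},\qquad G_\pi=\{t\in T:a(t)\le b_\pi(t)\}.$$

The inequality defining $S_\pi$ is printed the other way round in [2], which would make $S_\pi$ the complement of $G_\pi$. We use the intended direction, which is the one applied in Example 2 of that paper.

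**Theorem 1 (Koriche and Quinqueton).** *A concept $\varphi$ belongs to $\triangle_k(E)$ if and only if $S_\pi\subseteq\varphi\subseteq G_\pi$ for some minimal cover $\pi$. In that case $d(\varphi)=w^*$.*

*Proof.* Form the finite table with a row for each concept, a column for each cover, and entries

$$M(\varphi,\pi)=\sum_{t\in\varphi}a(t)+\sum_{t\notin\varphi}b_\pi(t).$$

*Row $\varphi$ has minimum $d(\varphi)$.* The second sum counts the positive examples $e$ with $\pi(e)\notin\varphi$. These always include the $u(\varphi)$ examples that satisfy no term of $\varphi$. They include no others when $\pi$ lists $\varphi$ first and then the rest of $T$. Now apply (1).

*Column $\pi$ has minimum $w(\pi)$, attained exactly when $S_\pi\subseteq\varphi\subseteq G_\pi$.* Each term $t$ contributes $a(t)$ if it is in $\varphi$, and $b_\pi(t)$ otherwise. Every term contributes the smaller of its two values exactly when $\varphi$ contains all terms with $a(t)<b_\pi(t)$ and none with $a(t)>b_\pi(t)$.

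Reading by rows, $\varphi\in\triangle_k(E)$ if and only if row $\varphi$ contains a least entry of the whole table. Reading by columns, the least entries have value $w^*$, and they sit exactly at the pairs $(\varphi,\pi)$ with $\pi$ minimal and $S_\pi\subseteq\varphi\subseteq G_\pi$. ∎

The statement about rows is the content of Lemma 1 of [2]. Listing $\varphi$ first also avoids a difficulty in the induction given there, which keeps the current cover whenever it covers the next example. For $\varphi=\{v_1\}$, the list $(v_2)$ attains the row minimum when $01$ is the only positive example. It remains a cover when $11$ is added, but it then counts two examples although $u(\varphi)=1$.

*Example 2.* Here is part of the table for Example 1. The margins give the minima of the full rows and columns, and the least entries are in bold.

| | $(v_1,\neg v_2)$ | $(\neg v_2,v_1)$ | $(v_2,\neg v_1,v_1)$ | $d(\varphi)$ |
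|---|:-:|:-:|:-:|:-:|
| $\varnothing$ | 3 | 3 | 3 | 3 |
| $\{v_1\}$ | **2** | 3 | 3 | 2 |
| $\{\neg v_2\}$ | 3 | **2** | 4 | 2 |
| $\{v_1,\neg v_2\}$ | **2** | **2** | 4 | 2 |
| $w(\pi)$ | 2 | 2 | 3 | |

The first two covers are minimal. Their bold entries mark the intervals from $\{v_1\}$ and from $\{\neg v_2\}$ up to $\{v_1,\neg v_2\}$.

## 4 The Approximation Guarantee

By (1), minimizing the distance is a prize-collecting set cover problem [12]: a term $t$ costs $a(t)$, and each uncovered positive example costs 1. Figure 1 recalls the greedy algorithm of [2]. We write $P(t)$ for the set of examples in $P$ that satisfy $t$.

> **Input:** a training set $E$ and an integer $k\ge1$.
>
> 1. Start with $P=E_p$ and the empty list $\pi$.
> 2. While $P\neq\varnothing$, choose a term $t$ with $P(t)\neq\varnothing$ for which the ratio $\min(a(t),|P(t)|)/|P(t)|$ is least, append it to $\pi$, and remove $P(t)$ from $P$.
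> 3. Return $S_\pi$ and $G_\pi$.

**Figure 1:** The algorithm MergeDnf of [2].

Every example satisfies some term, so a choice is always available. Each iteration shrinks $P$, and no term is chosen twice, so the algorithm ends with a cover. In [2], ties are broken in favour of larger $|P(t)|$. The analysis below allows any rule.

**Theorem 2.** *Let $m=|E_p|$ and let $\pi$ be the cover built by* MergeDnf. *If $w^*=0$ then $w(\pi)=0$. Otherwise*

$$w(\pi)\le w^*\Bigl(1+\ln\frac{m}{w^*}\Bigr). \tag{2}$$

*In particular, $w(\pi)\le(w^*+1)\ln m$ whenever $m\ge2$.*

*Proof.* Fix $\varphi\in\triangle_k(E)$. Consider an iteration that reduces $|P|$ from $r$ to $r'$, and let $\rho$ be the ratio of the chosen term. Then $\rho\le1$, and at the start of the iteration $\rho\,|P(t)|\le a(t)$ for every $t\in T$. Each member of $P$ either satisfies a term of $\varphi$ or is counted by $u(\varphi)$. Hence, by (1) and Theorem 1,

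$$\rho\,r\le\sum_{t\in\varphi}\rho\,|P(t)|+\rho\,u(\varphi)\le d(\varphi)=w^*.$$

Thus $\rho\le\min(1,w^*/x)$ for all $x\in(r',r]$. The chosen term contributes $\rho\,(r-r')$ to $w(\pi)$, terms never chosen contribute nothing, and the intervals $(r',r]$ partition $(0,m]$. Therefore

$$w(\pi)\le\int_0^m\min(1,w^*/x)\,dx.$$

The integral vanishes if $w^*=0$. Otherwise it equals the right side of (2), because $w^*\le d(\varnothing)=m$.

For $m\ge3$, splitting the integral at $x=1$ bounds it by $1+w^*\ln m\le(w^*+1)\ln m$. For $m=2$ and $w^*=0,1,2$, the integral is $0$, $1+\ln2$ and $2$, respectively. Since $w(\pi)$ is an integer and $\ln 2>2/3$, we get $w(\pi)\le w^*\le(w^*+1)\ln2$. ∎

The bound $(w^*+1)\ln m$ is stated in [2] with no condition on $m$, but the condition $m\ge2$ is necessary. If $E$ consists of one assignment carrying both labels, every cover has weight 1 while $\ln m=0$. Inequality (2) remains valid in this case.

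The guarantee passes from the cover to the concepts returned. Indeed, whenever $S_\pi\subseteq\psi\subseteq G_\pi$, the row and column statements of Section 3 give $d(\psi)\le M(\psi,\pi)=w(\pi)$.

## 5 Conclusion

The distance of a concept and the weight of a cover are the two partial minima of one function. The representation theorem follows by locating the least values of that function, once by rows and once by columns.

The proof of Theorem 1 uses only that $T$ is finite and that each positive example satisfies one of its members. It therefore applies to disjunctions over any family of features with these two properties. It also applies to the weighted-sum operator suggested in [2], in which each example has a positive confidence: one replaces every count of examples by the sum of their confidences. The "max" operator suggested there is a natural next case. Our argument does not cover it, since the column minimum was found by treating each term of a sum separately.
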